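\documentclass[preprint,3p]{elsarticle}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{bm}
\usepackage{enumerate}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Xc}{\check{\mathcal{X}}}
\newcommand{\Sb}{\mathcal{S}}
\newcommand{\Us}{\mathcal{U}}
\newcommand{\ninf}[1]{\| #1 \|_\infty}

\begin{document}

\begin{frontmatter}
\title{Exact worst-case norm bounds for the incremental stability of Gated Recurrent Units}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines which bounds on the infinity-norms of the three recurrent matrices of a Gated Recurrent Unit (GRU) guarantee Incremental Input-to-State Stability ($\delta$ISS) under unity-bounded inputs, for all widths, input weights and biases.
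The answer is an explicit inequality.
If the bound for the forget gate is at most $2\sqrt2$, it reads $a^2+\max(2b-1,0)^2\le1$, where $a$ and $b$ are the bounds for the update gate and for the candidate state.
Whenever the inequality fails, some single-input GRU within the bounds has an unstable periodic trajectory.
The characterization extends to block-wise bounds and to deep networks.
Its sufficient part rests on a test for individual networks, which is strictly less conservative than the condition of Bonassi, Farina and Scattolini and yields exponential $\delta$ISS on every bounded set of initial states.
\end{abstract}
\end{frontmatter}

\section{Introduction}
Gated Recurrent Units (GRUs, \cite{cho}) are a common choice for the black-box identification of nonlinear plants.
When the identified model is to be used in an observer or in a predictive controller, it should forget its initial state and respond in a similar way to similar inputs.
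Both requirements are captured by Incremental Input-to-State Stability ($\delta$ISS, \cite{bayer}).

For autonomous GRUs, the stability of equilibria is studied in \cite{kanai,stipanovic}.
For GRUs with inputs, Bonassi, Farina and Scattolini \cite{bfs} obtained a sufficient condition for $\delta$ISS, in the form of an inequality on the infinity-norms of the weights.
Their result has become the basis of several control designs, see \cite{survey,nmpc}.
De Carli et al.\ have recently given conditions of the same kind for Minimal Gated Units \cite{mgu} and Chaos-Free Networks \cite{cfn}, while the contractivity of the candidate-state map alone is considered in \cite{light}.
Sharper tests, based on weighted norms \cite{davydov} or on matrix inequalities \cite{damico,gokhale}, are available for networks without multiplicative gates.

As far as we know, the inequality of \cite{bfs} is still the reference $\delta$ISS condition for the standard GRU.
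It has two drawbacks.
It forces the recurrent matrix of the update gate to be exponentially small in the input weights and in the bias of that gate, which penalizes networks with long memory.
It also becomes more restrictive as the set of initial states grows.

The purpose of this paper is to remove both drawbacks and to find how far conditions on the recurrent norms can go.
First, we give a unit-wise sufficient condition that is strictly weaker than that of \cite{bfs} and does not depend on the bounded set of initial states (Theorem~\ref{thm:test} and Proposition~\ref{prop:compare}).
Secondly, we characterize the bounds on the infinity-norms of the recurrent matrices, or of their blocks, under which \emph{every} GRU is $\delta$ISS (Theorem~\ref{thm:exact} and Corollary~\ref{cor:norms}).
The characterization includes the boundary case and is the same for every number of inputs.
It concerns the whole class of networks, of any width, that obey the bounds. A particular network may be stable without satisfying it.

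The key observation is that a unit cannot remain maximally sensitive to its update gate, to its candidate state and to its forget gate at the same time.
We compute this trade-off exactly, as a function of the state of the unit, and use that function as the weight of a state-dependent norm.
The use of such norms comes from contraction analysis \cite{lohmiller,forni}.
The resulting test has the form of a small-gain condition \cite{drw}, which we handle with standard arguments of nonlinear Perron--Frobenius theory \cite{lemmens}.
Our counterexamples update one unit at a time in an adversarial order, an idea familiar from asynchronous iterations \cite{chazan}.

Section~\ref{sec:model} recalls the model. Sections~\ref{sec:single} and~\ref{sec:deep} state the results for single-layer and deep networks, and Section~\ref{sec:example} illustrates them. The longer proofs are in the appendices.

\medskip
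\noindent\textbf{Notation and preliminaries.}
We write $v_j$ for a component of a vector, $v^+$ for its value at the next time instant, $\circ$ for the Hadamard product, and $\bm 1$ for the vector of ones.
For a matrix, $\ninf{A}$ is the largest absolute row sum and $|A|$ is the entry-wise absolute value.
For a sequence, $\ninf{\bm u}=\sup_k\ninf{u(k)}$.
Inequalities between vectors, strict or not, hold in every component, and scalar functions act on vectors component-wise.
The activation functions are $\sigma(t)=1/(1+e^{-t})$ and $\phi(t)=\tanh t$.
The expression $t\ln(1/t)$ equals $0$ at $t=0$.
A map $G$ is \emph{homogeneous} if $G(ty)=tG(y)$ for all $t\ge0$.

\section{Single-layer GRU model}\label{sec:model}
In the notation of \cite{bfs}, a GRU layer with state $x\in\mathbb R^{n_x}$ and input $u\in\mathbb R^{n_u}$ is
\begin{equation}\label{eq:gru}
\left\{\begin{array}{l}
x^+=z\circ x+(1-z)\circ r\\
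z=\sigma(W_zu+U_zx+b_z)\\
f=\sigma(W_fu+U_fx+b_f)\\
r=\phi\big(W_ru+U_r(f\circ x)+b_r\big).
\end{array}\right.
\end{equation}
Here $z$ is the update gate, $f$ the forget (or reset) gate, and $r$ the candidate state.
We call $U_z$, $U_r$, $U_f$ the recurrent matrices.
An affine output map has no effect on state stability and is omitted.

\begin{assumption}\label{ass:u}
The admissible inputs are the sequences with values in $\Us=[-1,1]^{n_u}$.
\end{assumption}

This assumption holds throughout.
Let $\X=[-1,1]^{n_x}$ and, for $\check\lambda\ge1$, let $\Xc=[-\check\lambda,\check\lambda]^{n_x}$.
Denoting by $R_{\star,j}$ the absolute sum of the $j$-th row of $[W_\star\ \ U_\star\ \ b_\star]$, define
\[
\bar\sigma_{z,j}=\sigma(R_{z,j}),\qquad \bar\sigma_{f,j}=\sigma(R_{f,j}),\qquad \bar\phi_{r,j}=\phi(R_{r,j}).
\]
These numbers bound $z_j$, $f_j$ and $|r_j|$ on $\X\times\Us$. Their maxima over $j$ are denoted by $\bar\sigma_z$, $\bar\sigma_f$ and $\bar\phi_r$.
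The next result is a slight refinement of \cite[Lemmas 1 and 2]{bfs}.

\begin{lemma}\label{lem:inv}
Let $S_j\in(\bar\phi_{r,j},1)$ and $\Sb=\prod_j[-S_j,S_j]$.
The sets $\Sb$, $\X$ and $\Xc$ are invariant.
There is $\bar k$ such that every trajectory starting in $\Xc$ lies in $\Sb$ for $k\ge\bar k$, whatever the admissible input.
\end{lemma}
\begin{proof}
Invariance holds because $x_j^+$ is a convex combination of $x_j$ and $r_j$.
On the compact set $\Xc\times\Us$ we have $z_j\le\zeta$ and $|r_j|\le R$ for some $\zeta,R<1$. Hence
$\max(|x_j^+|-R,0)\le\zeta\max(|x_j|-R,0)$,
and $\X$ is reached within a uniform time.
From then on the same estimate holds with $R=\bar\phi_{r,j}<S_j$.
\end{proof}

For a fixed input, let $\delta$ be an infinitesimal variation of $x$, and $\eta$ the resulting variation of $f\circ x$. Differentiating \eqref{eq:gru} gives
\begin{subequations}\label{eq:var}
\begin{align}
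\delta_j^+&=z_j\delta_j+z_j(1-z_j)(x_j-r_j)(U_z\delta)_j+(1-z_j)(1-r_j^2)(U_r\eta)_j,\label{eq:var:d}\\
\eta_j&=f_j\delta_j+f_j(1-f_j)\,x_j\,(U_f\delta)_j.\label{eq:var:e}
\end{align}
\end{subequations}

\section{Stability properties of single-layer GRUs}\label{sec:single}
Given two trajectories, let $\Delta x(k)$ be the difference between their states and $\Delta\bm u$ the difference between their input sequences.

\begin{definition}[$\delta$ISS]\label{def:diss}
The network is $\delta$ISS in $\Xc$ if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that any two trajectories with initial states in $\Xc$ and admissible inputs satisfy
\[
\ninf{\Delta x(k)}\le\beta(\ninf{\Delta x(0)},k)+\gamma(\ninf{\Delta\bm u})\qquad\text{for all }k\ge0.
\]
It is \emph{exponentially $\delta$ISS on bounded sets} if there is $\lambda\in(0,1)$ such that, for every $\check\lambda\geq1$, this holds with $\beta(t,k)=\Gamma\lambda^kt$ and $\gamma(t)=\Gamma t$, where $\Gamma$ may depend on $\check\lambda$.
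\end{definition}

By \cite[Corollary 1]{bfs}, the network is $\delta$ISS in $\X$ if
\begin{equation}\label{eq:old}
\ninf{U_r}\Big(\frac14\ninf{U_f}+\bar\sigma_f\Big)+\frac{1+\bar\phi_r}{4(1-\bar\sigma_z)}\ninf{U_z}<1.
\end{equation}
The condition of \cite[Theorem 2]{bfs} for $\delta$ISS in $\Xc$ coincides with \eqref{eq:old} for $\check\lambda=1$ and implies it for $\check\lambda>1$.

To improve on \eqref{eq:old}, suppose that the signals entering \eqref{eq:var:d} satisfy $|(U_z\delta)_j|\le p$ and $|(U_r\eta)_j|\le q$ at all times.
We look for a bound on the variation that unit $j$ can have accumulated when its state equals $\xi$.
For $p,q\ge0$ not both zero, let
\[
\mu=\max(q,p/2),\qquad s=p/(2\mu)\in[0,1],
\]
and define
\begin{equation}\label{eq:psi}
\psi(\xi;p,q)=\begin{cases}
\mu\,(1+s^2-\xi^2), & |\xi|\le1-s,\\[1mm]
2\mu\,(1-|\xi|)\Big(1+s\ln\dfrac{s}{1-|\xi|}\Big), & 1-s<|\xi|\le1.
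\end{cases}
\end{equation}
For $p=q=0$ set $\mu=0$ and $\psi=0$. The value at the origin is
\begin{equation}\label{eq:psi0}
\psi_0(p,q)=\psi(0;p,q)=\begin{cases}q+p^2/(4q), & p<2q,\\ p, & p\ge2q.\end{cases}
\end{equation}

\begin{lemma}\label{lem:psi}
The function $\psi$ has the following properties.
\begin{enumerate}[i.]
\item It is continuous and nonnegative. It is homogeneous and nondecreasing in $(p,q)$, and strictly increasing in $p$ if $|\xi|<1$.
\item $\psi(\xi;p,q)\le\psi_0(p,q)-\mu\xi^2$.
\item For all $\xi,r\in[-1,1]$ and $z\in[0,1]$,
\begin{equation}\label{eq:key}
z\,\psi(\xi;p,q)+p\,z\ln(1/z)\,|\xi-r|+q(1-z)(1-r^2)\le\psi\big(z\xi+(1-z)r;p,q\big).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
See \ref{app:single}.
\end{proof}

If in addition $|(U_f\delta)_j|\le c$, the bound on $\eta_j$ suggested by \eqref{eq:var:e} is
\begin{equation}\label{eq:H}
H_{F,S}(p,q,c)=\max_{0\le f\le F,\ 0\le\xi\le S}\big[f\,\psi(\xi;p,q)+c\,f(1-f)\,\xi\big],\qquad H=H_{1,1},
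\end{equation}
where $F,S\in[0,1]$.
This function is continuous in all five arguments, and it is homogeneous and nondecreasing in $(p,q,c)$.
Moreover, $H(p,q,0)=\psi_0(p,q)$ and $H(p,q,c)\ge\max(p,q,c/4)$.

We can now state the test for an individual network.

\begin{theorem}\label{thm:test}
Suppose that there are positive vectors $v,w\in\mathbb R^{n_x}$ such that, for every unit $j$,
\begin{equation}\label{eq:test}
\psi_0(p_j,q_j)<v_j,\qquad H_{\bar\sigma_{f,j},\bar\phi_{r,j}}(p_j,q_j,c_j)<w_j,
\end{equation}
where
\[
p_j=\frac{1+\bar\sigma_{z,j}}{2}\,(|U_z|v)_j,\qquad q_j=(|U_r|w)_j,\qquad c_j=(|U_f|v)_j.
\]
Then the GRU \eqref{eq:gru} is exponentially $\delta$ISS on bounded sets.
\end{theorem}
\begin{proof}
See \ref{app:single}.
\end{proof}

\begin{remark}
Suitable vectors, if they exist, are found by a monotone iteration.
Let $y=(v,w)$ and let $\bar G(y)$ collect the left-hand sides of \eqref{eq:test}.
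A solution $y^*$ can be scaled so that $\bar G(y^*)+\bm1\le y^*$.
The iterates of $y\mapsto\bar G(y)+\bm1$ from $y=0$ then increase and stay below $y^*$.
Their limit satisfies $\bar G(y)=y-\bm1$, so \eqref{eq:test} holds after finitely many iterations.
\end{remark}

\begin{proposition}\label{prop:compare}
Condition \eqref{eq:old} implies the hypothesis of Theorem~\ref{thm:test}.
\end{proposition}
\begin{proof}
Let $a=\ninf{U_z}$, $v=\bm1$, and $w=\bar w\bm1$ with $\bar w=\bar\sigma_f+\ninf{U_f}/4$.
Then $p_j\le p:=(1+\bar\sigma_z)a/2$ and $q_j\le q:=\ninf{U_r}\bar w$.
Since $\bar\sigma_z\ge1/2$ and $p\le a$, condition \eqref{eq:old} gives $q+p/2<1$ and $a<4(1-\bar\sigma_z)$.
If $a<1$, then $p<1$.
If $a\ge1$, then $\bar\sigma_z\ge\sigma(1)>1/\sqrt2$, so that $p<2(1-\bar\sigma_z^2)<1$.
By \eqref{eq:psi0}, $\psi_0(p,q)\le\max(p,q+p/2)<1$, which is the first inequality in \eqref{eq:test}.
The left-hand side of the second one is at most $\bar\sigma_f\psi_0(p,q)+\ninf{U_f}/4<\bar w$.
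\end{proof}

The converse is false, see Section~\ref{sec:example}.

\begin{remark}
It follows that \eqref{eq:old} already guarantees $\delta$ISS in every $\Xc$. Outside $\X$, only a weaker property was drawn from it in \cite[Remark 2]{bfs}.
The comparison also covers the Minimal Gated Unit, which is \eqref{eq:gru} with $z=1-f$.
The $\delta$ISS condition of \cite[Theorem 2]{mgu} for that network is
\[
\bar\sigma_f+\bar\sigma_f^2\ninf{U_r}+\tfrac14\ninf{U_f}\big(\bar\sigma_f\ninf{U_r}+\bar\phi_r+1\big)<1.
\]
Subtracting $\bar\sigma_f$ and dividing by $1-\bar\sigma_f\le\bar\sigma_f$ shows that it implies \eqref{eq:old}.
\end{remark}

We now turn to conditions that use only bounds on the recurrent matrices.

\begin{definition}
A \emph{pattern} is a triple $P=(A,B,C)$ of nonnegative $N\times N$ matrices.
A GRU \emph{conforms} to $P$ if its units can be divided into $N$ groups, possibly empty, so that the $(i,l)$ blocks of $U_z$, $U_r$ and $U_f$ have infinity-norm at most $A_{il}$, $B_{il}$ and $C_{il}$, respectively, for all $i,l$.
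\end{definition}

A pattern places no restriction on the width, the input weights or the biases.
We associate with it a continuous, nondecreasing and homogeneous map $G$ of $\mathbb R_{\ge0}^{2N}$, together with its Collatz--Wielandt number:
\begin{equation}\label{eq:rho}
G(v,w)=\big(\psi_0(Av,Bw),\ H(Av,Bw,Cv)\big),\qquad
\rho(P)=\inf\{\lambda>0:\ G(y)\le\lambda y\text{ for some }y>0\}.
\end{equation}

\begin{theorem}\label{thm:exact}
Let $P$ be a pattern and let $n_u\ge1$.
\begin{enumerate}[i.]
\item If $\rho(P)\le1$, every GRU that conforms to $P$ satisfies the hypothesis of Theorem~\ref{thm:test}, and is thus exponentially $\delta$ISS on bounded sets.
\item If $\rho(P)>1$, some GRU with $n_u$ inputs conforms to $P$ and is not $\delta$ISS in $\X$. Under a periodic input with values in $(-1,1)^{n_u}$, it has a Lyapunov-unstable periodic trajectory in the interior of $\X$.
\end{enumerate}
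\end{theorem}
\begin{proof}
See \ref{app:single}.
\end{proof}

With a single group, the condition $\rho(P)\le1$ can be solved explicitly.

\begin{corollary}\label{cor:norms}
Let $a,b,c\ge0$ and $n_u\ge1$. All GRUs with $n_u$ inputs, of any width, that satisfy
\[
\ninf{U_z}\le a,\qquad\ninf{U_r}\le b,\qquad\ninf{U_f}\le c
\]
are $\delta$ISS in $\X$ if and only if
\begin{equation}\label{eq:norms}
a\le1\quad\text{and}\quad b\,H(a,q_a,c)\le q_a,\qquad\text{where }q_a=\frac{1+\sqrt{1-a^2}}{2}.
\end{equation}
In that case they are exponentially $\delta$ISS on bounded sets.
For $c\le2\sqrt2$, condition \eqref{eq:norms} is equivalent to
\begin{equation}\label{eq:ellipse}
a^2+\max(2b-1,0)^2\le1.
\end{equation}
\end{corollary}
\begin{proof}
We show that \eqref{eq:norms} is equivalent to $\rho(a,b,c)\le1$.
For $a\le1$ we have $q_a\ge a/2$ and $4q_a(1-q_a)=a^2$, whence $\psi_0(a,q_a)=1$.
If \eqref{eq:norms} holds, take $w=H(a,q_a,c)>0$. Then $bw\le q_a$, so $G(1,w)\le(1,w)$ and $\rho\le1$.

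Conversely, let $\rho\le1$. For each $\lambda>1$ there is $w>0$ with $\psi_0(a,bw)\le\lambda$ and $H(a,bw,c)\le\lambda w$.
Since $\psi_0(a,\cdot)\ge a$, we get $a\le1$, which settles the case $b=0$.
For $b>0$ let $q(\lambda)=\max(bw,q_a)$, so that $\psi_0(a,q(\lambda))\le\lambda$.
The function $\psi_0(a,\cdot)$ is strictly increasing on $[q_a,\infty)$, hence $q(\lambda)\to q_a$ as $\lambda\to1$.
By monotonicity and homogeneity,
\[
H(a,q_a,c)\le\frac{q(\lambda)}{bw}\,H(a,bw,c)\le\frac{\lambda\,q(\lambda)}{b},
\]
and \eqref{eq:norms} follows in the limit.

Finally, let $a\leq 1$ and $c\le2\sqrt2$, so that $c^2\le16q_a$. By Lemma~\ref{lem:psi}.ii, the expression maximized in $H(a,q_a,c)$ is at most
\[
f(1-q_a\xi^2)+cf(1-f)\xi\le f+\frac{c^2}{4q_a}f(1-f)^2\le f+(1-f)=1.
\]
Thus $H(a,q_a,c)=1$, and \eqref{eq:norms} becomes $a\le1$, $b\le q_a$, which is \eqref{eq:ellipse}.
\end{proof}

\begin{remark}\label{rmk:scope}
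The networks built for Theorem~\ref{thm:exact}.ii may be very wide, and they have large input weights and biases.
We do not claim that $\rho(P)\le1$ is necessary when the width is fixed, or when the input weights and biases obey prescribed bounds.
Theorem~\ref{thm:test} takes advantage of such bounds, but it is only a sufficient condition.
\end{remark}

\section{Stability properties of deep GRUs}\label{sec:deep}
A deep GRU consists of $M$ layers of the form \eqref{eq:gru}, with states $x^i$ and their own weights. As in \cite{bfs}, they are connected by
\begin{equation}\label{eq:deep}
u^1=u,\qquad u^i=x^{i-1,+}\quad(i=2,\dots,M).
\end{equation}
Definition~\ref{def:diss} is applied to the stacked state, and Assumption~\ref{ass:u} to the external input $u$.
Both theorems carry over layer by layer.

\begin{proposition}\label{prop:deep}
If each layer satisfies the hypothesis of Theorem~\ref{thm:test}, the deep GRU is exponentially $\delta$ISS on bounded sets.
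\end{proposition}
\begin{proof}
See \ref{app:deep}.
\end{proof}

\begin{corollary}\label{cor:deep}
Let $P^1,\dots,P^M$ be patterns and let $n_u\ge1$.
All deep GRUs with $n_u$ inputs whose layers conform to $P^1,\dots,P^M$ are $\delta$ISS in $\X$ if and only if $\rho(P^i)\le1$ for every $i$.
\end{corollary}
\begin{proof}
See \ref{app:deep}.
\end{proof}

\section{Illustrative example}\label{sec:example}
Table~\ref{tab:bounds} lists some points on the boundary of the region \eqref{eq:ellipse}.
For $c\le2\sqrt2$ the region is the same as for $c=0$, so that recurrent weights of this size in the forget gate come at no cost.

\begin{table}[ht]
\centering
\caption{Largest bound $b$ on $\ninf{U_r}$ that guarantees $\delta$ISS, given $\ninf{U_z}\le a$ and $\ninf{U_f}\le c\le2\sqrt2$.}
\label{tab:bounds}
\begin{tabular}{ccccccc}
\toprule
$a$ & $0$ & $0.6$ & $0.8$ & $0.96$ & $1$ & $>1$\\
\midrule
$b$ & $1$ & $0.9$ & $0.8$ & $0.64$ & $0.5$ & none\\
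\bottomrule
\end{tabular}
\end{table}

Consider the network with $n_x=n_u=1$ and
\[
U_z=U_r=0.8,\qquad U_f=2,\qquad W_r=4,\qquad b_z=3,
\]
the other parameters being zero.
It satisfies \eqref{eq:ellipse}, and hence the hypothesis of Theorem~\ref{thm:test}.
On the other hand, the second term of \eqref{eq:old} alone equals $0.2\,(1+\tanh4.8)(1+e^{3.8})>18$.
This term grows exponentially with $b_z$, which does not appear in \eqref{eq:ellipse}.

The gap cannot be closed by estimating the one-step Lipschitz constant more carefully.
At $x=1$ and $u=-1$ one has $z\approx0.978$ and $r\approx-0.997$, so that $z(x-r)U_z>1.5$.
The last term of \eqref{eq:var:d} contributes positively, and therefore $\partial x^+/\partial x>z+1.5(1-z)>1$.
The network is exponentially $\delta$ISS on bounded sets, although it is not a contraction on $\X$ in any norm.

\section{Conclusions}
We have characterized the bounds on the infinity-norms of the recurrent matrices, and of their blocks, that make all single-layer or deep GRUs $\delta$ISS under unity-bounded inputs.
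Within these bounds, input weights and biases can be trained without constraints.
The underlying test for individual networks strictly extends the condition of \cite{bfs} and applies to every bounded set of initial states.
The exact thresholds for a fixed width, or for prescribed bounds on the input weights and biases, are not determined here.

\appendix

\section{Proofs for single-layer GRUs}\label{app:single}

\noindent\textbf{\emph{Proof of Lemma~\ref{lem:psi}}}

Homogeneity and nonnegativity are clear, and $\psi$ is even in $\xi$. For $p=q=0$ claims ii and iii are trivial.
On the second branch of \eqref{eq:psi}, for $0<\xi<1$, write $d=1-\xi=se^{-\ell}$ with $\ell>0$. Then
\[
\psi=2\mu d(1+s\ell),\qquad\psi':=\partial_\xi\psi=-2\mu(1+s\ell-s).
\]
At $\xi=1-s$ both branches have value $2\mu s=p$ and slope $-2\mu(1-s)$. Hence $\psi$ is continuously differentiable in $\xi$ on $(-1,1)$.

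\smallskip
\noindent\emph{Claim ii.}
Equality holds on the first branch.
On the second, $\mu(1+s^2-\xi^2)-\psi=2\mu sd(\sinh\ell-\ell)\ge0$, and the endpoint $\xi=1$ follows by taking the limit.

\smallskip
\noindent\emph{Claim i.}
Continuity needs checking only where $\mu=0$, or where $s=0$ and $|\xi|=1$. There it follows from $0\le\psi\le\mu(1+s^2-\xi^2)$.
Now regard $\psi$ as a function of $(p,\mu)$ on $0<p\le2\mu$, with $|\xi|<1$ fixed.
On the first branch, $\partial_p\psi=s>0$ and $\partial_\mu\psi=1-\xi^2-s^2\ge0$.
On the second, $\partial_p\psi=d(1+\ell)>0$ and $\partial_\mu\psi=2d(1-s)\ge0$.
Since $\mu$ is nondecreasing in $(p,q)$, the monotonicity statements follow.

\smallskip
\noindent\emph{Claim iii.}
We first show that, for $|\xi|<1$ and $|r|\le1$,
\begin{equation}\label{eq:hjb}
D:=\psi(\xi)+\psi'(\xi)(r-\xi)-p|r-\xi|-\mu(1-r^2)\ge0.
\end{equation}
We may take $\xi\ge0$, $\mu=1$ and $p=2s$.
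On the first branch, $D=(|r-\xi|-s)^2$.
On the second, with $t=1-r\ge0$,
\[
D=t^2+2st(\ell-1)+2sd-2s|d-t|.
\]
If $t\le d$, then $D=t^2+2st\ell\ge0$. If $t>d$, the inequality $1-\ell/2\le e^{-\ell/2}$ gives
\[
D=t^2-4st(1-\ell/2)+4s^2e^{-\ell}\ge\big(t-2se^{-\ell/2}\big)^2.
\]
This proves \eqref{eq:hjb}.
Let $\xi(\tau)=r+e^{-\tau}(\xi-r)$, which stays in $(-1,1)$ for $\tau\geq0$. By \eqref{eq:hjb} and $\mu\ge q$,
\[
\frac{d}{d\tau}\big[e^\tau\psi(\xi(\tau))\big]\ge p|\xi-r|+e^\tau q(1-r^2).
\]
Integrating over $[0,\ln(1/z)]$ and multiplying by $z$ yields \eqref{eq:key}. The cases $z=0$ and $|\xi|=1$ follow by continuity. \hfill$\blacksquare$

\bigskip
\noindent\textbf{\emph{Proof of Theorem~\ref{thm:test}}}

By continuity, there are $\varepsilon>0$ and $S_j\in(\bar\phi_{r,j},1)$ such that
\[
\psi_0(p_j,q_j)+\varepsilon\le v_j,\qquad H_{\bar\sigma_{f,j},S_j}(p_j,q_j,c_j)+\varepsilon\le w_j.
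\]
Let $\Sb$ be the corresponding box of Lemma~\ref{lem:inv}, and define the weights
\[
\omega_j(\xi)=\psi(\xi;p_j,q_j)+\varepsilon\in[\varepsilon,v_j].
\]

Take $x\in\Sb$, $u\in\Us$, and a variation with $|\delta_j|\le\omega_j(x_j)$ for all $j$.
Then $|\delta|\le v$, and \eqref{eq:var:e} gives
\[
|\eta_j|\le f_j\,\omega_j(x_j)+c_jf_j(1-f_j)|x_j|\le w_j.
\]
We insert these bounds in \eqref{eq:var:d}, use the elementary inequality $1-z\le\frac{1+z}{2}\ln(1/z)$ for $z\in(0,1]$, and apply \eqref{eq:key}:
\begin{align*}
|\delta_j^+|&\le z_j\,\omega_j(x_j)+p_j\,z_j\ln(1/z_j)\,|x_j-r_j|+q_j(1-z_j)(1-r_j^2)\\
&\le\omega_j(x_j^+)-(1-z_j)\varepsilon\ \le\ \lambda\,\omega_j(x_j^+),
\end{align*}
where $\lambda=\max_j\big[1-(1-\bar\sigma_{z,j})\varepsilon/v_j\big]\in(0,1)$.

Introduce the coordinates $T(x)_j=\int_0^{x_j}d\xi/\omega_j(\xi)$.
The last estimate says that, in these coordinates and for each fixed $u$, the Jacobian of the state update has infinity-norm at most $\lambda$ on $T(\Sb)$.
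This set is a box, hence convex, so the update is $\lambda$-Lipschitz on it.
The update is also Lipschitz in $u$, uniformly on $\Sb\times\Us$.
For two states $x,\tilde x\in\Sb$, the function $V=\ninf{T(x)-T(\tilde x)}$ therefore satisfies, for some constant $L$,
\begin{equation}\label{eq:lyap}
V^+\le\lambda V+L\ninf{\Delta u},\qquad \varepsilon V\le\ninf{\Delta x}\le\ninf{v}V.
\end{equation}

Now let both trajectories start in $\Xc$, and let $\bar k$ be given by Lemma~\ref{lem:inv}.
The update is Lipschitz on $\Xc\times\Us$, so there is $\Gamma_0$ such that
$\ninf{\Delta x(k)}\le\Gamma_0(\ninf{\Delta x(0)}+\ninf{\Delta\bm u})$ for $k\le\bar k$.
For $k\ge\bar k$, \eqref{eq:lyap} gives
\[
V(k)\le\lambda^{k-\bar k}V(\bar k)+\frac{L}{1-\lambda}\ninf{\Delta\bm u}.
\]
Together these give the estimate of Definition~\ref{def:diss}, with a rate $\lambda$ that does not depend on $\check\lambda$. \hfill$\blacksquare$

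\bigskip
\noindent\textbf{\emph{Proof of Theorem~\ref{thm:exact}.i}}

For the given network, the numbers $\kappa=(1+\bar\sigma_z)/2$, $F=\bar\sigma_f$ and $S=\bar\phi_r$ are all less than $1$. We claim that
\begin{equation}\label{eq:strict}
H_{F,S}(\kappa p,q,c)<H(p,q,c)\qquad\text{whenever }(p,q,c)\ne0.
\end{equation}

\noindent\emph{Case a.} $p>0$.
Take a maximizer $(f,\xi)$ for the left-hand side. If $f=0$, that side vanishes, while the right-hand side is positive.
If $f>0$, the claim follows from strict monotonicity in $p$, since $\xi\le S<1$.

\smallskip
\noindent\emph{Case b.} $p=0$.
Now $\psi=q(1-\xi^2)$, so the expression maximized in \eqref{eq:H} is at most $\max(q,c/4)$ times
\[
f(1-\xi^2)+4f(1-f)\xi=1-f\big(\xi-2(1-f)\big)^2-(1-f)(1-2f)^2.
\]
On $[0,1]^2$ this is less than $1$, except at $(f,\xi)=(1,0)$ and $(1/2,1)$.
Both points are excluded by $F,S<1$. Since $H(0,q,c)\ge\max(q,c/4)$, the claim follows.

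\smallskip
By \eqref{eq:strict}, homogeneity, and compactness of the unit simplex, there is $\theta\in[\kappa,1)$ such that $H_{F,S}(\kappa p,q,c)\le\theta^2H(p,q,c)$ for all $p,q,c\ge0$.
Since $\rho(P)<1/\theta$, there are $(v,w)>0$ and $\lambda<1/\theta$ with $G(v,w)\le\lambda\,(v,w)$.
Assign the pair $(v_i,\theta w_i)$ to every unit $j$ of group $i$.
The quantities in Theorem~\ref{thm:test} then satisfy $p_j\le\kappa(Av)_i$, $q_j\le\theta(Bw)_i$ and $c_j\le(Cv)_i$. Hence
\[
\psi_0(p_j,q_j)\le\theta\lambda v_i<v_i,\qquad H_{F,S}(p_j,q_j,c_j)\le\theta^2\lambda w_i<\theta w_i,
\]
which implies \eqref{eq:test}. \hfill$\blacksquare$

\bigskip
\noindent\textbf{\emph{Two lemmas for Theorem~\ref{thm:exact}.ii}}

The first lemma shows that one scalar input can update the units one at a time.
Fix $U_z$, $U_r$, $U_f$, $b_f$, and let $W_f=0$, so that $f$ is a function of $x$ only.
Say that unit $j$ \emph{reads} unit $l$ if $(U_zx)_j$ or $(U_r(f\circ x))_j$ depends on $x_l$.
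An \emph{elementary map} of $\X$ changes a single component $j$ according to
\begin{equation}\label{eq:elem}
x_j\mapsto Zx_j+(1-Z)r,\qquad Z=\exp\big(-\tau e^{-(U_zx)_j}\big),\qquad r=\phi\big(\beta+(U_r(f\circ x))_j\big).
\end{equation}
Its parameters are $\beta\in\mathbb R$ and $\tau\in(0,\infty]$, where $\tau=\infty$ means $Z\equiv0$.

\begin{lemma}\label{lem:scalar}
Assume that no unit reads itself.
Let $\Phi$ be a finite composition of elementary maps, with a fixed point $x^*$ in the interior of $\X$.
Assume that the Jacobian $D\Phi(x^*)$ has spectral radius greater than $1$, and that $1$ is not one of its eigenvalues.
Then $W_z$, $b_z$, $W_r$, $b_r$ can be chosen, with $n_u=1$, so that the GRU has a Lyapunov-unstable periodic trajectory in the interior of $\X$ under a periodic input with values in $(-1,1)$.
\end{lemma}
\begin{proof}
Since $I-D\Phi(x^*)$ is invertible, every map sufficiently close to $\Phi$ in $C^1(\X)$ has a fixed point near $x^*$ with the same two spectral properties.
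As $\tau\to\infty$, the map \eqref{eq:elem} converges in $C^1(\X)$ to the one with $\tau=\infty$.
We may therefore assume that every $\tau$ is finite.

Choose distinct numbers $t_1,\dots,t_{n_x}\in(-1,1)$ and a large $K$, and set
\[
(W_zu+b_z)_l=K(2+t_l^2-2t_lu),\qquad(W_ru+b_r)_l=K^2(u-t_l).
\]
Consider an elementary map with data $(j,\tau,\beta)$.
Apply the constant input $u=t_j+\beta/K^2$, which lies in $(-1,1)$ for large $K$, and let $h=e^{-K(2-t_j^2)}$.
Then $r_j$ equals the function $r$ in \eqref{eq:elem}, and \eqref{eq:gru} becomes
\[
\frac{x_l^+-x_l}{h}=\frac{r_l-x_l}{h+\exp\big(K(t_l-t_j)^2-2t_l\beta/K+(U_zx)_l\big)}.
\]
Each $r_l$ and its gradient in $x$ are bounded on $\X$, uniformly in $K$.
As $K\to\infty$ we have $h\to0$, and the right-hand side converges in $C^1(\X)$ to the smooth vector field
\[
\dot x_j=e^{-(U_zx)_j}(r-x_j),\qquad\dot x_l=0\quad(l\ne j).
\]
The set $\X$ is invariant for both the network and this field.
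By the convergence of Euler's method, applied to the state and to its variational equation, the $\lceil\tau/h\rceil$-fold iterate of the update converges in $C^1(\X)$ to the time-$\tau$ flow.
This flow is \eqref{eq:elem}, because unit $j$ does not read itself.

The weights do not depend on $(j,\tau,\beta)$.
We can thus concatenate the constant inputs of the factors of $\Phi$ and repeat them periodically.
The period map tends to $\Phi$ in $C^1(\X)$.
For large $K$ it has an interior fixed point at which its Jacobian has spectral radius greater than $1$.
This point is unstable by Lyapunov's indirect method, and its trajectory remains in the interior of $\X$.
\end{proof}

At a given state, $\tau$ and $\beta$ can be chosen so that $(Z,r)$ takes any prescribed value in $[0,1)\times(-1,1)$.
We call the resulting elementary map the \emph{step $(Z,r)$ on unit $j$}.
With $\tau$ and $\beta$ then held fixed, it transforms a variation at that state by
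\begin{equation}\label{eq:step}
\delta_j\mapsto Z\delta_j+Z\ln(1/Z)(x_j-r)(U_z\delta)_j+(1-Z)(1-r^2)(U_r\eta)_j,
\end{equation}
with $\eta$ given by \eqref{eq:var:e}.
The second lemma shows that such steps come arbitrarily close to the bound $\psi$.

\begin{lemma}\label{lem:attain}
Let $p,q\ge0$ and $\xi\in[0,1)$, and consider the scalar recursions
\[
x^+=Zx+(1-Z)r,\qquad d^+=Zd+p\,Z\ln(1/Z)\,|x-r|+q(1-Z)(1-r^2).
\]
Finite sequences of pairs $(Z,r)\in[0,1)\times(-1,1)$, the first of which has $Z=0$, bring $(x,d)$ arbitrarily close to $(\xi,\psi(\xi;p,q))$.
\end{lemma}
\begin{proof}
If $p=q=0$, use the single pair $(0,\xi)$.
Otherwise let $\xi_0=\min(\xi,1-s)$. By continuity we may allow $r=\pm1$.
After the first pair, keep $Z\in(0,1)$ constant and let $r$ alternate between $\xi_0+s$ and $\xi_0-s$.
Then $(x,d)$ converges to a cycle of period two, on which
\[
x=\xi_0\pm s\frac{1-Z}{1+Z},\qquad
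d=p\,\frac{Z\ln(1/Z)}{1-Z}\,\frac{2s}{1+Z}+q\Big(1-\xi_0^2-s^2\mp2\xi_0s\frac{1-Z}{1+Z}\Big).
\]
As $Z\to1$, $x$ tends to $\xi_0$ and $d$ tends to $ps+q(1-\xi_0^2-s^2)$.
The latter equals $\psi(\xi_0;p,q)$, because either $p=2qs$ and $\mu=q$, or $s=1$ and $\xi_0=0$.
This settles the case $\xi\le1-s$.
If $\xi>1-s$, the limit point is $(1-s,p)$. One more pair, with $r=1$ and $Z=(1-\xi)/s$, maps it to
$\big(\xi,\ pZ(1+s\ln(1/Z))\big)=(\xi,\psi(\xi;p,q))$.
\end{proof}

\bigskip
\noindent\textbf{\emph{Proof of Theorem~\ref{thm:exact}.ii}}

We build feed-forward subnetworks that amplify a variation by an arbitrarily large factor, close a loop around them, and apply Lemma~\ref{lem:scalar}.
All entries of $U_z$, $U_r$, $U_f$ and $b_f$ that are not specified are zero.

\smallskip
\noindent\emph{Part 1: an expanding direction.}
For $\varepsilon>0$, Brouwer's theorem, applied to the normalization of $y\mapsto G(y)+\varepsilon\bm1$, gives a point $y_\varepsilon>0$ of the unit simplex with $G(y_\varepsilon)+\varepsilon\bm1=\lambda_\varepsilon y_\varepsilon$.
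By \eqref{eq:rho}, $\lambda_\varepsilon\ge\rho(P)$.
Letting $\varepsilon\to0$ along a subsequence, we obtain a nonzero $y=(v,w)\ge0$ with
\[
G(y)=\lambda y,\qquad\lambda>1.
\]
Let $J=\{i:v_i>0\}$. Since $H(p,q,0)=\psi_0(p,q)$,
\begin{equation}\label{eq:support}
w_h>0\quad\Longrightarrow\quad h\in J\ \text{ or }\ (Cv)_h>0.
\end{equation}
In particular $J$ is not empty.
For $i\in J$ we have $(Av)_i+(Bw)_i>0$. By \eqref{eq:support} we can fix $\pi(i)\in J$ for which one of the following holds:
\[
\text{(a) }A_{i\pi(i)}>0;\qquad\text{(b) }B_{i\pi(i)}>0;\qquad\text{(c) }B_{ih}C_{h\pi(i)}>0\text{ for some }h.
\]

\smallskip
\noindent\emph{Part 2: links.}
Call a unit $j$ \emph{plain} if its row of $[U_f\ \ b_f]$ is zero, so that $f_j=1/2$ and $\eta_j=\delta_j/2$.
Let $i\in J$ and let $o$ be a plain unit of group $\pi(i)$.
An \emph{$i$-link from $o$} with weight $\theta$ is another plain unit $j$, of group $i$, connected as follows in the three cases:
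\begin{enumerate}[(a)]
\item $(U_z)_{jo}=\theta$;
\item $(U_r)_{jo}=\theta$;
\item $(U_r)_{jj'}=\theta$, where $j'$ is a new auxiliary unit of group $h$ with $(U_f)_{j'o}=C_{h\pi(i)}$.
\end{enumerate}
There is $\theta_0>0$ such that these rows respect the pattern whenever $|\theta|\le\theta_0$.

The \emph{copy sequence} of the link consists of the steps $(0,\frac12)$ and $(\frac12,-\frac12)$ on $j$ in case (a), of the step $(0,0)$ on $j$ in case (b), and of the step $(0,\frac12)$ on $j'$ followed by $(0,0)$ on $j$ in case (c).
By \eqref{eq:step}, from any state and any variation it produces
\begin{equation}\label{eq:copy}
x_j=0,\qquad\delta_j=\chi\,\theta\,\delta_o,
\end{equation}
where $\chi$ equals $\frac12\ln2$, $\frac12$, and $\frac12C_{h\pi(i)}\,\sigma'(C_{h\pi(i)}x_o)$, respectively.
Thus $\chi$ does not depend on $\theta$, and $\chi\ge\chi_0>0$ for all $i\in J$ and $x_o\in[-1,1]$.

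A link can also be erased. The steps $(0,t)$ and $(\frac12,-t)$ on $j$ give $x_j=0$.
In case (a) the choice $t=0$ gives $\delta_j=0$. In cases (b) and (c) we get $\delta_j=(1-t^2)(U_r\eta)_j$, which tends to $0$ as $t\to1$.

\smallskip
\noindent\emph{Part 3: modules.}
For each $i\in J$ introduce a plain unit $R_i$ of group $i$, called a \emph{register}.
In this part the registers are never updated, and each has state $0$ and variation $1$.

A \emph{module} is a finite ordered set of further units, assigned to groups, whose rows of $U_z$, $U_r$, $U_f$ respect the pattern and involve only registers and earlier units of the module.
Its last unit $o$ is its \emph{output}.
We say that a quantity \emph{approaches} a value if finite sequences of steps on the units of the module bring it arbitrarily close to that value, whatever the initial states in $(-1,1)$ and the initial variations of these units.
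For $g\ge0$, a module is
\begin{itemize}
\item a \emph{$\delta$-module of amplitude $g$} if $o$ is plain and, for some $x^\circ$ and $e$, the pair $(x_o,\delta_o)$ approaches both $(x^\circ,e+g)$ and $(x^\circ,e-g)$;
\item an \emph{$\eta$-module of amplitude $g$} if, for some $e$, $\eta_o$ approaches both $e+g$ and $e-g$.
\end{itemize}
Call $\hat y=(\hat v,\hat w)\ge0$ \emph{attainable} if, for each group $i$, there are a $\delta$-module of amplitude at least $\hat v_i$ and an $\eta$-module of amplitude at least $\hat w_i$, with outputs in group $i$.
The component-wise maximum of two attainable vectors is attainable.

An unconnected unit is a module of both kinds, of amplitude $0$.
By copying and erasing, an $i$-link from $R_{\pi(i)}$ with weight $\theta_0$, together with its auxiliary unit if any, is a module of both kinds with positive amplitude.
Hence some $y^0=(v^0,w^0)$ with $v_i^0,w_i^0>0$ for all $i\in J$ is attainable.
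We claim that
\begin{equation}\label{eq:induct}
\hat y\text{ attainable},\quad0<\alpha<1\qquad\Longrightarrow\qquad\alpha\,G(\hat y)\text{ attainable}.
\end{equation}

Since $G$ is nondecreasing, we may assume that the amplitudes are exactly the entries of $\hat y$.
Fix $i$, and let $p=(A\hat v)_i$, $q=(B\hat w)_i$, $c=(C\hat v)_i$.
Take a new unit $j$ of group $i$.
For each group $l$, connect to $j$ the output of a copy of the $l$-th $\delta$-module through $U_z$, with weight $A_{il}$, and the output of a copy of the $l$-th $\eta$-module through $U_r$, with weight $B_{il}$.
The copies are disjoint, so steps on one of them affect neither the others nor $(x_j,\delta_j)$.
Before any step on $j$ we can therefore bring $(U_z\delta)_j$ and $(U_r\eta)_j$ arbitrarily close to $e_z\pm p$ and $e_r\pm q$, with independent signs, where $e_z$ and $e_r$ are constants.

Fix $\xi\in[0,1)$, a sequence from Lemma~\ref{lem:attain} with endpoint $(\bar x,\bar d)$, and a sign $\varsigma\in\{-1,1\}$.
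Apply the sequence as steps on $j$, arranging before each step $(Z,r)$ that
\[
(U_z\delta)_j\approx e_z+\varsigma\,p\operatorname{sign}(x_j-r),\qquad(U_r\eta)_j\approx e_r+\varsigma\,q,
\]
with $\operatorname{sign}0=1$.
There are finitely many steps on $j$, and each error can be made as small as desired.
By the linearity of \eqref{eq:step}, $(x_j,\delta_j)$ approaches $(\bar x,e+\varsigma\bar d)$, where $e$ is the response to $e_z$ and $e_r$ alone.
The number $e$ does not depend on $\varsigma$. It does not depend on the initial data either, because the first step has $Z=0$.
Taking $\xi=0$, we obtain $\delta$-modules with amplitude arbitrarily close to $\psi_0(p,q)$.

To obtain an $\eta$-module, choose $f\in(0,1)$ and $\xi\in[0,1)$ that nearly attain the maximum $H(p,q,c)$.
For each $l$, connect to $j$ one more copy of the $l$-th $\delta$-module through $U_f$, with weight $C_{il}$.
Choose $(b_f)_j$ so that $f_j=f$ when the outputs of these copies are at their values $x^\circ$.
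After the steps described above, steer these copies with the sign $\varsigma$, so that $f_j\approx f$ and $(U_f\delta)_j\approx e_f+\varsigma c$ for a constant $e_f$.
By \eqref{eq:var:e}, $\eta_j$ approaches
\[
fe+f(1-f)\bar xe_f+\varsigma\big[f\bar d+cf(1-f)\bar x\big].
\]
The bracket can be made arbitrarily close to $H(p,q,c)$. This proves \eqref{eq:induct}.

Choose $\alpha\in(1/\lambda,1)$.
By \eqref{eq:support} and $H(p,q,c)\ge c/4$, the attainable vector $\max(y^0,\alpha G(y^0))$ is positive wherever $y$ is.
So $\varepsilon y$ is attainable for some $\varepsilon>0$, and by \eqref{eq:induct} so is $(\alpha\lambda)^k\varepsilon y$ for every $k$.
Every group in $J$ thus contains the outputs of $\delta$-modules of arbitrarily large amplitude.

\smallskip
\noindent\emph{Part 4: closing the loop.}
For each $i\in J$ take a separate $\delta$-module with amplitude greater than $2/(\chi_0\theta_0)$ and output $o_i$ in group $\pi(i)$.
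Make $R_i$ an $i$-link from $o_i$, with a weight $\theta_i$ to be chosen.
No unit of this network reads itself: a module unit reads only earlier units and registers, $R_i$ reads only $o_i$ and its own auxiliary unit, and the latter reads nothing.

Let $x_R$ be the vector of the register states.
Start from $x=0$, with variation $1$ on the registers and $0$ elsewhere, and let $\Phi$ be the composition of the following steps:
\begin{enumerate}[1.]
\item the step $(0,0)$ on every module unit, in the order of its module;
\item steps on the modules after which $|\delta_{o_i}|\ge2/(\chi_0\theta_0)$ for all $i\in J$, which exist because $\max|e\pm g|\ge g$;
\item the copy sequences of all the registers.
\end{enumerate}
For any initial state, the states of the module units after phase 1 are functions of $x_R$ alone.
Phase 3 overwrites the registers and their auxiliary units with functions of the $x_{o_i}$.
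Hence $\Phi(x)$ depends only on $x_R$.
By \eqref{eq:copy}, the register components of $x^*=\Phi(0)$ vanish. Thus $x^*$ is a fixed point of $\Phi$, and it lies in the interior of $\X$.

The nonzero eigenvalues of $D\Phi(x^*)$ are those of its register block $\partial\Phi_R/\partial x_R$ at $x_R=0$.
By \eqref{eq:copy}, the $i$-th row of this block is $\chi_i\theta_i\,\partial x_{o_i}/\partial x_R$, where $x_{o_i}$ is the state at the end of phase 2 and $\chi_i$ is the corresponding value of $\chi$.
The entries of $\partial x_{o_i}/\partial x_R$ sum to $\delta_{o_i}$.
Phases 1 and 2 do not involve the weights $\theta_i$, so we may set
\[
\theta_i=\frac{\nu}{\chi_i\,\delta_{o_i}},\qquad\nu\in(1,2).
\]
Then $|\theta_i|\le\theta_0$, and the network conforms to $P$.
The register block equals $\nu Q$, where $Q$ does not depend on $\nu$ and $Q\bm1=\bm1$.
Choose $\nu$ so that $1/\nu$ is not an eigenvalue of $Q$.
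Then $\nu>1$ is an eigenvalue of $D\Phi(x^*)$, and $1$ is not.

Lemma~\ref{lem:scalar} now provides the unstable periodic trajectory for $n_u=1$. For $n_u>1$, add zero columns to the input matrices.
The network is not $\delta$ISS in $\X$, because Definition~\ref{def:diss} with $\Delta\bm u=0$ would make this trajectory Lyapunov stable. \hfill$\blacksquare$

\section{Proofs for deep GRUs}\label{app:deep}

\noindent\textbf{\emph{Proof of Proposition~\ref{prop:deep}}}

The set $\Xc$ is invariant, so the states and inputs of all layers are bounded by $\check\lambda$.
The compactness argument of Lemma~\ref{lem:inv} shows that all layers enter their unit cubes within a uniform time.
From then on every layer has a unity-bounded input.
Within a further uniform time, each layer $i$ therefore enters the box $\Sb^i$ chosen in the proof of Theorem~\ref{thm:test}.

On these boxes, \eqref{eq:lyap} and \eqref{eq:deep} give, with $\lambda_i\in(0,1)$ and suitable constants $L_i$,
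\[
V^{1,+}\le\lambda_1V^1+L_1\ninf{\Delta u},\qquad V^{i,+}\le\lambda_iV^i+L_iV^{i-1,+}\quad(i\ge2).
\]
We conclude as in \cite[Proposition 3]{bfs}.
By successive substitution, $\mathcal V=(V^1,\dots,V^M)$ satisfies $\mathcal V^+\le\Lambda\mathcal V+g\ninf{\Delta u}$, where $g\geq0$ is a constant vector and $\Lambda$ is nonnegative and lower triangular, with diagonal entries $\lambda_i$.
Thus $\ninf{\Lambda^k}=O(\lambda^k)$ for any $\lambda\in(\max_i\lambda_i,1)$.
The finitely many initial time instants are handled by the Lipschitz continuity of the update on $\Xc\times\Us$, as in the proof of Theorem~\ref{thm:test}. \hfill$\blacksquare$

\bigskip
\noindent\textbf{\emph{Proof of Corollary~\ref{cor:deep}}}

Sufficiency follows from Theorem~\ref{thm:exact}.i and Proposition~\ref{prop:deep}.
For necessity we may take $n_u=1$.
Suppose that $\rho(P^i)>1$, and use as layer $i$ the single-input network of Theorem~\ref{thm:exact}.ii.
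Let every other layer have one unit and zero recurrent weights, so that it conforms to any pattern.

The periodic input required by layer $i$ must be generated by the preceding layers.
Let $t(k)$ be any periodic sequence in $(-1,1)$, and consider the layer $x^+=zx+(1-z)\phi(Ku)$ with a constant gate $z\in(0,1)$.
Started at $x(0)=t(-1)$, it produces $x(k+1)=t(k)$ if
\[
u(k)=\frac1K\,\phi^{-1}\Big(\frac{t(k)-z\,t(k-1)}{1-z}\Big).
\]
For small $z$ and large $K$, this is a well-defined periodic sequence in $(-1,1)$.
Applying the construction to the layers $i-1,\dots,1$ in turn yields an admissible external input.
Perturbing only the initial state of layer $i$ then contradicts $\delta$ISS in $\X$. \hfill$\blacksquare$

\end{document}
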